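# Event-Triggered Quantized Average Consensus with Perfect Privacy and No Global Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact average consensus over a fixed strongly connected digraph with private links, in which some nodes are curious and collude. The nodes are anonymous, can tell their own links apart, and know no bound on the network size or on their integer initial states. We give an event-triggered algorithm in which each node sends at most one bit per step, in round-robin order. For every realization of its random offsets, it reaches the exact average within $O(\Delta K\log^2K)$ steps. Here $\Delta$ is the largest out-degree, and $K$ is the number of nodes plus the bit length of the sum of the states. If all non-curious nodes inject offsets, the curious nodes learn the sum over each weakly connected component of the remaining nodes and nothing else. No exact protocol reveals less. The algorithm never stops transmitting, and its storage grows with time. We prove that continued transmission is unavoidable: even for binary states, an anonymous protocol that is exact on all strongly connected digraphs cannot both stop and have this privacy on any digraph whose underlying undirected graph has a cycle. For $n$ nodes and $2\le\Delta\le n/2$, our time bound is optimal up to logarithmic factors among one-bit round-robin protocols. We also show that two earlier algorithms for this problem can take exponential time, contrary to their stated bounds.

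## I. Introduction

In distributed averaging, the nodes of a network exchange messages with their neighbors until each holds the mean of all initial states. Digital links call for quantized messages. Applications such as the aggregation of household power demands also require that individual states remain hidden.

Several approaches to privacy have been studied. Differential privacy adds independent noise and gives up exactness [4]. Correlated noise restores exactness asymptotically, with real-valued messages [5]. Rikos, Charalambous, Johansson and Hadjicostis [1] combined integer offsets with the mass summation algorithm of [2]. Their two algorithms accept arbitrary integer states and need no global parameter. Their privacy guarantee is that a state cannot be inferred *exactly*, which does not limit statistical inference. A later algorithm [3] also stops transmitting, given the largest out-degree, and its privacy notion is again not statistical.

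Perfect privacy has been obtained with offsets that are uniform modulo a number exceeding the sum [6]–[8]. To choose this modulus, Gupta, Katz and Chopra [7] assume that the network size and a bound on the states are known. Gade, Liu and Vaidya [8] treat digraphs in finite time, using identifiers and bounds on the size, the diameter and the states. Terminating protocols cannot sum arbitrary integers with perfect privacy [10]; see also [9]. Anonymous computation without privacy is studied, for example, in [11], [12], [20].

We obtain the privacy of [7], [8] without their global knowledge. Our contributions, in the model of Section II-C, are the following.

1. We give a one-bit algorithm that reaches the exact average in $O(\Delta K\log^2K)$ steps (Theorem 1). It is perfectly private under each of the topological conditions of [1] (Theorem 2). When all non-curious nodes inject offsets, its leakage is the least possible (Proposition 2).
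2. We prove that exactness on all networks, least possible leakage and transmission stopping are incompatible on every digraph with an undirected cycle (Theorem 3). For states with a known bound, the last two become compatible once any positive error probability is allowed (Proposition 3).
3. We disprove the time bounds of [1] (Proposition 1), and show that ours is nearly optimal among one-bit round-robin protocols (Proposition 4).

### A. Relation to existing algorithms

Our algorithm renews the modular offsets of [6]–[8] with a growing modulus, and recovers the average by rational reconstruction. This requires a deterministic averaging procedure for anonymous digraphs. Ours repeatedly halves a set of candidate leaders. It is built from standard tools: a synchronizer [15], pipelined flooding [16], source detection [17], and names formed from link numbers, as in [20]. The impossibility proof joins a recurrence argument to the covering technique of Angluin [13]. For non-private impossibility results on stopping, see [14].

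The improvement over [1] has costs. Nodes must distinguish their incoming links, storage grows with time, and nodes that do not want privacy must still run the new averaging procedure.

### B. Organization of the paper

Sections II and III give the model and the problem. Section IV presents and analyzes the algorithm. Section V establishes the limits, Section VI gives an example, and Section VII concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

### A. Notation

Logarithms have base 2, unless written $\ln$. The value $a\bmod M$ lies in $\{0,\dots,M-1\}$.

### B. Graph Theory

The network is a fixed strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ links. Node $v_j$ has in-neighbors $\mathcal N_j^-$, out-neighbors $\mathcal N_j^+$ and out-degree $\mathcal D_j^+$. We set $\Delta=\max_j\mathcal D_j^+$.

The *underlying graph* is the simple undirected graph that joins two nodes when a link runs between them in either direction. *Weak components* are components of the underlying graph.

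### C. Node Operation

As in [1], node $v_j$ gives its link to $v_l$ an order $P_{lj}\in\{0,\dots,\mathcal D_j^+-1\}$, distinct for distinct links. A protocol is *round-robin* if each node sends at most one message per step and uses its links cyclically in this order. A message sent in one step can be used in the next.

Each node also numbers its incoming links and sees on which one a message arrives. Nodes have no identifiers and no other knowledge of the network. They may draw independent random bits, finitely many per step. Messages come from a countable alphabet. The *history* of a link is the sequence of its messages and silences, and only its two endpoints see it.

Node $v_j$ has an initial state $y_j[0]\in\mathbb Z$ and integer state variables $y_j^s[k]$, $z_j^s[k]$. Its *output* is $y_j^s[k]/z_j^s[k]$. We write
$$S=\sum_j y_j[0],\qquad K=n+\log(1+|S|).$$

**Definition 1** ([1]). Quantized average consensus is reached within $k_0$ steps if, for some $\alpha\in\mathbb N$, we have $y_j^s[k]=S/\alpha$ and $z_j^s[k]=n/\alpha$ for all $v_j$ and all $k\ge k_0$.

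A protocol is *exact* if, with probability one, every output eventually stays equal to $S/n$. Nodes need not know when this has happened.

### D. Quantized Averaging via Mass Summation

In [1], [2], each node starts with a mass $(z,y)=(1,\widetilde y_j)$, where $\widetilde y_j$ is its state after offsets. It records this pair in its state variables and sends it on the link of order 0. Afterwards, it adds arriving masses to its stored mass. If the result is lexicographically at least the recorded pair, the node records it and forwards it in round-robin order.

In Algorithm 1 of [1], a private node starts with a negative offset and cancels it over $L_j+1$ forwardings. In Algorithm 2 of [1], it sends offsets to its out-neighbors at initialization and subtracts their sum from its own state. Theorems 2 and 3 of [1] state the time bounds $m^2(\max_jL_j+1+n)$ and $nm^2$. Both assume that a round-robin walk visits all nodes in $m^2$ steps. The familiar chain with backward links shows otherwise.

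**Proposition 1.** For every even $n\ge4$, there are a strongly connected digraph with $m=3n-5$, initial states and admissible offsets for which both algorithms of [1] need more than $3^{n-3}/2$ steps.

*Proof.* Take links $v_1\to v_2\to v_3$. For $i\ge3$, give $v_i$ a link of order 0 to $v_1$ and a link of order 1 to $v_2$. For $3\le i<n$, add a link of order 2 to $v_{i+1}$. Let $y_j[0]=j$, and let only $v_n$ inject offsets. In Algorithm 1 it takes $L_n=2$, and in Algorithm 2 it sends $-1$ on both links. In either case $\widetilde y_1<\widetilde y_2<\widetilde y_3$.

After initialization, $v_2$ and $v_3$ store what they receive, while $v_1$ forwards a mass with $z=n-2$. This mass absorbs the two stored ones and is then the only mass.

For $3\le i<n$, node $v_i$ uses order 2 on its 2nd, 5th, 8th, … forwarding. Hence $r$ visits to $v_{i+1}$ require $3r-1$ visits to $v_i$, and one visit to $v_n$ requires $(3^{n-3}+1)/2$ visits to $v_3$. Until then the output of $v_n$ is an integer, whereas the average is $(n+1)/2$. ∎

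For $n=14$ this gives more than 88,000 steps, while both stated bounds are below 24,000.

## III. Problem Formulation

Following [1], we partition $\mathcal V$ into the nodes $\mathcal V_p$ that want privacy, the curious nodes $\mathcal V_c$, and the remaining nodes $\mathcal V_n$. Nodes in $\mathcal V_p$ run the private version of a protocol, nodes in $\mathcal V_n$ run its plain version, and curious nodes run either.

The curious nodes collude, know the digraph, and have unlimited computing power. Their *view* consists of their initial states, their random bits, and the entire histories of all links incident to them.

**Definition 2** (cf. [7]). Let $\Pi$ be a partition of $\mathcal V\setminus\mathcal V_c$. A protocol is *perfectly private with respect to* $\Pi$ if the view has the same distribution for any two initial vectors that agree on $\mathcal V_c$ and have equal sums on each block of $\Pi$.

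It is *optimally private* on $\mathcal G_d$ if, when all nodes run the private version, this holds for every $\mathcal V_c$ with $\Pi$ the weak components of $\mathcal G_d-\mathcal V_c$.

If the block of $v_j$ contains a second node, then $y_j[0]$ can be replaced by any integer, with a compensating change at that node, without altering the distribution of the view. This implies the privacy notion of [1]. Our problem is to achieve Definitions 1 and 2 together, quickly and for all integer states.

## IV. Renewed Offset Privacy-Preserving Strategy

### A. Initialization for Quantized Privacy-Preserving Strategy

The algorithm runs in epochs $\ell=1,2,\dots$, with parameters $N=2^\ell$ and $M=2^{3N}$. Let $\chi_j=1$ if $v_j$ runs the private version, and $\chi_j=0$ otherwise.

At the start of each epoch, $v_j$ sends an offset $u_{lj}$ to each out-neighbor $v_l$. If $\chi_j=1$, the offsets are fresh, independent and uniform on $\{0,\dots,M-1\}$. Otherwise they are zero. The node then computes
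$$\widetilde y_j=\Big(y_j[0]-\sum_{v_l\in\mathcal N_j^+}u_{lj}+\sum_{v_i\in\mathcal N_j^-}u_{ji}\Big)\bmod M.\tag{1}$$

Next, each node with $\chi_j=0$ hands $\widetilde y_j$ over on its link of order 0, while all other links carry zero. This leaves $v_j$ with
$$x_j=\Big(\chi_j\widetilde y_j+\sum_{v_i\in\mathcal N_j^-:\,P_{ji}=0}(1-\chi_i)\widetilde y_i\Big)\bmod M.\tag{2}$$
Each offset is added once and subtracted once, and each $\widetilde y_i$ enters exactly one $x_j$. Therefore
$$\sum_jx_j\equiv S\pmod M.\tag{3}$$

### B. Algorithm Description

In a *round*, a node sends one bit on each outgoing link, one link per step, in the assigned order. Round 1 starts immediately. Later rounds obey the following event-triggered condition.

**(T)** A node starts round $t+1$ once it has finished sending round $t$ and has received $t$ bits on every incoming link.

The bits of round $t+1$ are computed from local data and the bits received for rounds $1,\dots,t$. Each part of an epoch has a length that depends only on $N$. Thus all nodes agree on the purpose of every round.

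> **Algorithm 1: Quantized Average Consensus with Renewed Offsets**
>
> **Input:** Each node $v_j$ has $y_j[0]\in\mathbb Z$ and $\chi_j\in\{0,1\}$.
>
> **Initialization:** It sets $(y_j^s,z_j^s)=(y_j[0],1)$.
>
> **Iteration:** For $\ell=1,2,\dots$, with rounds triggered by (T), it does the following.
>
> 1. It computes $x_j$ by (1) and (2), in $6N$ rounds.
> 2. It runs the procedure of Lemma 1 on $x_j$, obtaining a fraction $\bar x$.
> 3. It searches for integers $\sigma,\nu$ with
> $$1\le\nu\le N,\quad|\sigma|\le2^N,\quad\nu\bar x\in\mathbb Z,\quad\nu\bar x\equiv\sigma\pmod M.\tag{4}$$
> 4. If steps 2 and 3 return a result, it sets $y_j^s/z_j^s$ to $\sigma/\nu$ in lowest terms. Otherwise it keeps its state variables.
>
> **Output:** The state variables satisfy Definition 1.

### C. Convergence Analysis

**Lemma 1.** For each $N=2^\ell$ there is a deterministic procedure that runs for a fixed number $O(N\log^2N)$ of rounds and has the following property. If $n\le N$ and each $v_j$ holds an integer $0\le x_j<2^{3N}$, then every node obtains $\bar x=\frac1n\sum_jx_j$.

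*Proof.* See Appendix A. ∎

The fraction $\bar x$ need not reveal $n$, so the nodes cannot simply multiply by $n$ and reduce modulo $M$. The search in (4) avoids this.

**Lemma 2.** Let $N\ge K$ and $\bar x=\frac1n\sum_jx_j$. Then (4) has a solution, and every solution satisfies $\sigma/\nu=S/n$.

*Proof.* By (3), $(\sigma,\nu)=(S,n)$ is a solution. Any solution satisfies $n\sigma\equiv n\nu\bar x\equiv\nu S\pmod M$. Since $|n\sigma-\nu S|\le2N2^N<M$, we get $n\sigma=\nu S$. ∎

**Theorem 1.** Consider any strongly connected digraph, with nodes operating as in Section II-C, and any integer initial states. For every choice of the $\chi_j$ and every realization of the offsets, Algorithm 1 reaches quantized average consensus within $O(\Delta K\log^2K)$ steps.

*Proof.* By induction on $t$, all nodes have sent round $t$ by step $t\Delta$. The first epoch with $N\ge K$ has $N<2K$. Summing the epoch lengths, it ends within $O(K\log^2K)$ rounds. By Lemmas 1 and 2, this epoch and every later one set all outputs to $S/n$ in lowest terms. The state variables change only at the ends of epochs, so Definition 1 holds with $\alpha=\gcd(S,n)$. ∎

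**Remark 1.** For $|S|\le2^n$ the bound is $O(\Delta n\log^2n)$, whereas $nm^2\ge n^3$. Condition (T) uses no clock. Hence convergence in finite time also holds under arbitrary finite delays on links that preserve message order.

### D. Topological conditions for privacy preservation

Call a link from $v_i$ to $v_j$ *protected* if neither node is curious and

- (a) $v_i\in\mathcal V_p$, or
- (b) $v_i\in\mathcal V_n$, $v_j\in\mathcal V_p$ and $P_{ji}=0$.

**Theorem 2.** Let $\Pi$ consist of the weak components formed by the non-curious nodes and the protected links. For arbitrary integer states, Algorithm 1 is perfectly private with respect to $\Pi$. In particular, it is optimally private on every strongly connected digraph.

*Proof.* A *transfer* along a protected link from $v_i$ to $v_j$ adds an integer $a$ to $y_i[0]$ and subtracts it from $y_j[0]$. Using a spanning tree of each block, any two vectors in Definition 2 are joined by finitely many transfers. It suffices to treat one transfer.

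In case (a), replace $u_{ji}$ by $(u_{ji}+a)\bmod M$ in every epoch. This preserves the joint distribution of all offsets. By (1), every $\widetilde y_l$ is unchanged, and hence so are the values handed over and every $x_l$.

In case (b), keep the offsets. Modulo $M$, the value $\widetilde y_i$ rises by $a$ and $\widetilde y_j$ falls by $a$. The first is sent only to $v_j$, and the second is not sent. By (2), every $x_l$ is again unchanged.

The bits sent in step 2 are determined by the $x_l$ and the network, and transmission times do not depend on bit values. So in both cases only the history of the protected link changes, and the view is identical.

If all nodes run the private version, every link between non-curious nodes is protected. This gives the last claim. ∎

Propositions 1 and 2 of [1] ask that $v_j\in\mathcal V_p$ have a neighbor in $\mathcal V_p$, a non-curious in-neighbor that transmits to it first, or a non-curious out-neighbor. Each condition gives $v_j$ a protected link, so Algorithm 1 covers all three at once.

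Component sums cannot be hidden. For terminating protocols this is a standard cut argument (cf. [8]). The following version also covers protocols that run forever.

**Proposition 2.** Consider an exact protocol and $\mathcal V_c\ne\emptyset$. Suppose two initial vectors agree on $\mathcal V_c$ and have different sums on some weak component of $\mathcal G_d-\mathcal V_c$. Then the two distributions of the view have total variation distance 1.

*Proof.* See Appendix B. ∎

## V. Limits of Privacy-Preserving Strategies

### A. Transmission Stopping

Algorithm 1 keeps transmitting and keeps drawing offsets. Both features are necessary, even when the states are known to be binary.

**Theorem 3.** Consider a protocol in the model of Section II-C, not necessarily round-robin, whose private version is run by all nodes. Suppose it is exact on all strongly connected digraphs for states in $\{0,1\}$. Let $\mathcal G_d$ be any strongly connected digraph whose underlying graph contains a cycle. Suppose that on $\mathcal G_d$, for all such states, with probability one transmissions stop or only finitely many random bits are drawn. Then the protocol is not optimally private on $\mathcal G_d$, even for states in $\{0,1\}$.

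*Proof.* See Appendix C. ∎

In particular, no distribution of finitely many integer offsets makes an exact protocol of this kind optimally private. On the ring of three nodes, the proof needs only one curious node at a time.

The next result shows that exactness cannot be dropped from Theorem 3. It estimates the network size by a maximum of geometric variables, a known device (cf. [19]).

**Proposition 3.** Let $\delta\in(0,1)$. Suppose that all nodes can draw random bits and know a bound $Y\ge1$ with $|y_j[0]|\le Y$ for all $j$. Then a variant of Algorithm 1 satisfies Theorem 2, stops transmitting with probability one, and ends with the exact average with probability at least $1-\delta$.

*Proof.* Fix an integer $\ell_0\ge2$ with $2^{\ell_0}\ge2\max\{\ln(1/\delta),\log Y\}$. Each node draws an integer $G_j\ge0$ with $\Pr[G_j\ge g]=2^{-g}$. It enters epoch $\ell$ only if $\ell\le\ell_0+G_j$ or it has received a bit of that epoch. By strong connectivity, all nodes run exactly $\ell_0+\max_jG_j$ epochs. The schedule is independent of the states and offsets, so the proof of Theorem 2 applies.

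Put $g=\lceil\log n\rceil-\ell_0$. The last epoch has $N<n$ only if $g>0$ and all $G_j<g$. This has probability at most
$$\exp(-n2^{-g})\le\exp(-2^{\ell_0-1})\le\delta.$$
Otherwise $n\le N$ and $|S|\le nY\le N2^{N/2}\le2^N$. These are the only bounds used in Lemmas 1 and 2. ∎

### B. Convergence Time

**Proposition 4.** Let $\Delta\ge2$, $n\ge\Delta+2$ and $Y\ge1$ be integers. Suppose a round-robin protocol reaches quantized average consensus within $T$ steps, with probability one, on all strongly connected digraphs with these $n$ and $\Delta$, whenever $|S|\le Y$. Then
$$T>(n-\Delta-1)(\Delta-1).$$
If its messages are single bits, then also $\lceil T/\Delta\rceil\ge\log(Y+1)/\log(6\Delta)$.

*Proof.* See Appendix D. ∎

For $2\le\Delta\le n/2$, Theorem 1 is therefore within a factor $O(\log^3K)$ of the best worst-case bound for one-bit round-robin protocols, including non-private ones.

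## VI. Illustrative Example

Take the ring $v_1\to v_2\to v_3\to v_1$ with states $(5,-3,5)$ and all $\chi_j=1$. Epoch 2 has $N=4$ and $M=4096$. The offsets $u_{21}=1000$, $u_{32}=3000$ and $u_{13}=200$ give $x=(3301,2093,2805)$.

The average $\bar x=2733$ is an integer, so its denominator does not show the network size. For $\nu=1,2,3,4$, the residues of $\nu\bar x$ are $2733$, $1370$, $7$ and $2740$. Only $(\sigma,\nu)=(7,3)$ satisfies (4), and every node outputs $7/3$.

## VII. Conclusions and Future Directions

Anonymous nodes that distinguish their links can reach the exact average of arbitrary integers in finite time, with one-bit messages and optimal privacy. They need no global parameter. On networks with an undirected cycle, exactness and optimal privacy rule out transmission stopping. It remains open whether the same guarantees can be met with storage that stays bounded in time, and whether the logarithmic gap in the convergence time can be closed.

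## Appendix A: Proof of Lemma 1

An *exchange* is a block of $c_0\log N$ rounds, for a sufficiently large constant $c_0$. In it, each link carries one packet. A packet is blank or holds a bounded number of integers of magnitude polynomial in $N$, together with the order of the link. To *broadcast* is to send the same content on all outgoing links.

Each operation below is allotted a fixed number $O(N)$ of exchanges. A node that meets a malformed packet or an impossible instruction sends blanks for the rest of the procedure and returns no result. This can happen only if $N<n$. From now on, assume $n\le N$.

### 1) Basic operations

**Forest**$(X)$, for a nonempty set $X$ whose members know that they belong to it. The nodes of $X$ flood a signal for $N$ exchanges. Every other node takes as its *parent link* the lowest-numbered link on which the signal first arrives. This gives a spanning forest rooted at $X$. Each root can pass $O(N)$ packets to its whole tree in $O(N)$ exchanges, with every other node repeating what arrives on its parent link.

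**Spread.** Initially the nodes hold at most $n$ distinct items in total. In each exchange, every node that holds an item it has not yet broadcast broadcasts one such item. After $2N$ exchanges, all nodes hold all items.

To prove this, fix an item, and let $v$ be at distance $d$ from the set of its initial holders. We claim that after $d+r$ exchanges, $v$ has broadcast this item or at least $r$ items. Use induction on $d+r$, the case $r=0$ being trivial.

By the induction hypothesis, we may assume that after $d+r-1$ exchanges $v$ has broadcast exactly $r-1$ items, not including the fixed one. If $d=0$, then $v$ holds the fixed item. If $d>0$, an in-neighbor at distance $d-1$ has by then broadcast the fixed item or $r$ items. In each case $v$ has a further item to broadcast. This proves the claim, and we take $r=n$.

**Rank**$(X)$. Run Forest$(X)$. The *word* of a node is the sequence of link orders on the path from its root to it. A non-root node learns its last letter from the flood. In the $i$-th of the next $N$ exchanges, each node broadcasts the $i$-th letter from the end of its word, or a blank. The letter arriving from its parent is its own $(i+1)$-th from the end. Thus every node learns its word.

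Now run Spread, with each node holding the nonempty prefixes of its word. There are at most $n$ items, since each is the word of some node. A node always broadcasts a shortest unsent word. It encodes the word by its last letter and by the position of its longest proper prefix among its own earlier broadcasts, using 0 for the empty prefix.

By induction, the words held and the words sent by a node are each closed under nonempty prefixes. So the encoding exists and fits in a packet. A receiver decodes it from the earlier packets on the same link.

Each node now knows all words, and computes the lexicographic rank $\rho_X$ of its own. A starting node and a word determine at most one endpoint. Hence *at most $|X|$ nodes share any value of $\rho_X$*.

**Tables.** Suppose each node has a name that fits in a packet. A node keeps at most one entry $(d,g,a)$ per name $g$, starting with $(0,\text{own name},-)$. In each exchange it broadcasts its unsent entry with the lexicographically least *key* $(d,g)$, if it has one.

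On receiving $(d,g,a)$ over a link of order $P$, a node forms $(d+1,g,a')$, where $a'=P$ if $d=0$ and $a'=a$ otherwise. It stores this as an unsent entry if it has no entry for $g$, or in place of one with larger distance. Packets are processed in the order of the incoming links.

An entry $(d,g,a)$ at $v$ with $d\ge1$ witnesses a walk of length $d$ to $v$ that leaves a node named $g$ through order $a$. Let $d_v(g)$ be the least distance from a node named $g$ to $v$, and call $(d_v(g),g)$ a *true key*. An entry with a true key is never replaced.

We claim that if $(d,g)$ is the $i$-th smallest true key at $v$, then $v$ stores it by exchange $d+i-1$ and broadcasts it by exchange $d+i$. Use induction on the key, over all nodes at once. If $d=0$, the key is stored initially. If $d>0$, choose an in-neighbor $u$ with $d_u(g)=d-1$. Since $d_v(g')\le d_u(g')+1$ for all $g'$, every name whose true key precedes that of $g$ at $u$ also does so at $v$. Thus $(d-1,g)$ has rank at most $i$ at $u$, and is broadcast by exchange $d+i-1$.

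By that exchange, $v$ has also broadcast all smaller true keys. Any smaller stored key belongs to a name with a smaller true key, so it is final and already sent. Hence $(d,g)$ is broadcast by exchange $d+i$. This proves the claim. After $2N$ exchanges, every node therefore has an entry with the true key for every name.

**Compare**$(W)$. The nodes of a nonempty set $W$ hold bit strings of a common known length $O(N\log N)$. Run Forest$(W)$ and pass each string down its tree. Every node broadcasts its string and finds the least position, if any, at which the string of an in-neighbor differs. The minimum of these positions is flooded in $N$ exchanges.

If there is no such position, then by connectivity all nodes hold the same string, and they know this. Otherwise the bit at the minimum position splits $W$ into two parts. Both are nonempty, because every node's string is the string of a member of $W$.

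### 2) One stage

A stage starts with two nonempty sets $A,B$, whose members know that they belong to them. Initially $A=B=\mathcal V$. Put $\mu=\min(|A|,|B|)$. A stage either *succeeds*, or ends with a new pair $(A,B)$.

*Step 1: names.* Run Rank$(A)$ and Rank$(B)$. Node $v_j$ takes the name $g_j=(\rho_A,\rho_B,\mathcal D_j^+)$. At most $\mu$ nodes share a name.

*Step 2: routes.* Run Tables. Every node now knows all names. Let $W$ be the set of nodes with the least name. Apply Compare$(W)$ to their tables, sorted by name and padded to a fixed length. If $W$ is split, its two parts form the new pair and the stage ends.

Otherwise all nodes know the common table, with entries $(d(g),g,a(g))$. Here $d(g)\le n-1$, and $d(g)=0$ only for the name of $W$. Each $v_j\notin W$ *selects* its link of order $a(g_j)$. This link exists, because the name includes the out-degree.

*Step 3: route test.* Each node outside $W$ sends its name on its selected link. The receiver records the pair (sender's name, own name). These at most $n$ pairs are distributed by Spread.

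Suppose pairs $(g,g')$ and $(g,g'')$ occur with $g'\ne g''$, and take the least such triple. Let the new $A$ and $B$ be the sets of nodes that originally recorded the first and the second pair, and end the stage. These sets are nonempty and disjoint. Each member is the head of a link selected by a node named $g$, so together they have at most $\mu$ members.

Otherwise, for each name $g$ with $d(g)>0$, all nodes named $g$ select links to nodes with one common name $g'$. The entry for $g$ witnesses a walk of length $d(g)$ to a member of $W$ that begins with such a link. Hence $d(g')\le d(g)-1$. So $d$ strictly decreases along selected links, and they form a spanning forest directed towards $W$.

*Step 4: mass summation.* Let $X_j$ be the sum of the $x_i$ in the subtree of $v_j$, and let $Z_j$ be its number of nodes. Both are below $2^{4N}$. For $0\le i<4N$, node $v_j\notin W$ sends bit $i$ of both numbers on its selected link in exchange $N-d(g_j)+i$, with bit 0 the least significant. This is possible because its children have larger $d$, and have already sent their bits $0,\dots,i$.

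After $5N$ exchanges, every root knows its pair $(X_j,Z_j)$. Apply Compare$(W)$ to these pairs. If $W$ is split, its two parts form the new pair. Otherwise all nodes know a common pair $(X,Z)$, with $|W|X=\sum_jx_j$ and $|W|Z=n$. The stage then succeeds with $\bar x=X/Z$.

### 3) Number of stages

All nodes learn the outcome of each test, so they agree on how a stage ends. They send blanks during any unused exchanges.

An unsuccessful stage produces two disjoint nonempty sets of total size at most $\mu$. It therefore at least halves $\mu$. Since initially $\mu=n$ and always $\mu\ge1$, one of the first $\log N+1$ stages succeeds. Each stage takes $O(N)$ exchanges of $O(\log N)$ rounds, which gives $O(N\log^2N)$ rounds in total. ∎

## Appendix B: Proof of Proposition 2

Let $y,y'$ be the two vectors, and let $H$ be the component. Write $p_k(\xi;y)$ for the probability that the view up to step $k$ equals $\xi$, and put
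$$\beta_k(y,y')=\sum_\xi\sqrt{p_k(\xi;y)\,p_k(\xi;y')}.$$
The total variation distance is at least $1-\beta_k(y,y')$. It suffices to show that $\beta_k(y,y')\to0$.

Suppose first that $y$ and $y'$ have different totals. Consider the event that a fixed curious node outputs the average of $y$ at step $k$. Its probability tends to 1 under $y$ and to 0 under $y'$. Applying the Cauchy–Schwarz inequality on this event and on its complement gives $\beta_k\to0$.

If the totals are equal, we use the cut-and-paste identity of [18]. The nodes of $H$ interact with the others only through links recorded in $\xi$, and their random bits are independent of the others. Hence
$$p_k(\xi;y)=f_k(\xi,y_H)\,f'_k(\xi,y_{\mathcal V\setminus H})$$
for some nonnegative functions $f_k,f'_k$. Let $\hat y,\hat y'$ be obtained from $y,y'$ by swapping their entries on $H$. The factorization gives $\beta_k(y,y')=\beta_k(\hat y,\hat y')$. The vectors $\hat y,\hat y'$ have different totals, so the first case applies. ∎

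## Appendix C: Proof of Theorem 3

Assume that the protocol is optimally private on $\mathcal G_d$. We construct a network whose average is $2/n$ and whose outputs settle at $1/n$ with positive probability.

Let $v_1,\dots,v_\lambda$, with $\lambda\ge3$, be a cycle of the underlying graph, and put $v_{\lambda+1}=v_1$. Let $F_i$ be the set of the one or two links between $v_i$ and $v_{i+1}$. Let $y^{(i)}$ have entry 1 at $v_i$ and 0 elsewhere.

An *outcome* is the tuple of all link histories. By hypothesis, under each $y^{(i)}$ the outcome lies in a countable set with probability one.

*Step 1: local feasibility.* Fix a state for a node and a history for each of its links. Call these data *feasible* if, with positive probability over its own random bits, the node does the following when fed the incoming histories: it emits the outgoing histories, and its output settles at $1/n$.

By exactness, an outcome of positive probability under $y^{(i)}$ gives feasible data at every node.

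Conversely, take any digraph with states and link histories that are feasible at every node. By independence, the defining events of all nodes hold together with positive probability. When they do, induction on the step shows that the execution has exactly these histories. All outputs then settle at $1/n$.

*Step 2: moving the unit around the cycle.* Apply optimal privacy with $\mathcal V_c=\mathcal V\setminus\{v_i,v_{i+1}\}$. The histories of the links outside $F_i$ have the same joint distribution under $y^{(i)}$ and $y^{(i+1)}$.

We can therefore construct random outcomes $\omega_1,\dots,\omega_{\lambda+1}$ such that $\omega_i$ has the distribution given by $y^{(i)}$, and $\omega_{i+1}$ agrees with $\omega_i$ outside $F_i$. Indeed, given $\omega_i$, redraw the histories on $F_i$ from their conditional distribution under $y^{(i+1)}$.

Let $\tau$ and $\tau'$ be the histories on $F_\lambda$ in $\omega_\lambda$ and $\omega_{\lambda+1}$, respectively. The first $\lambda-1$ changes do not touch $F_\lambda$, so $\tau$ is also its history in $\omega_1$. Since $y^{(\lambda+1)}=y^{(1)}$, *the variables $\tau$ and $\tau'$ have the same distribution*.

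*Step 3: recurrence.* On the countable set of their values, write $a\to a'$ if $\Pr[\tau=a,\tau'=a']>0$. Fix one such pair, and let $R$ be the set of values reachable from $a'$, including $a'$.

Almost surely, $\tau\in R$ implies $\tau'\in R$. These two events have equal probability, so the converse implication also holds almost surely. Hence $a\in R$, and there is a closed walk
$$a_0\to a_1\to\dots\to a_h=a_0,\qquad h\ge1.$$

*Step 4: gluing.* Take $h$ copies of $\mathcal G_d$, indexed by $s$ modulo $h$. Reconnect the links of $F_\lambda$ so that they join $v_1$ in copy $s$ to $v_\lambda$ in copy $s+1$. Keep all directions, orders and incoming link numbers. Give these links the histories $a_{s+1}$.

For each $s$, choose a value of $(\omega_\lambda,\omega_{\lambda+1})$ that has positive probability and satisfies $(\tau,\tau')=(a_s,a_{s+1})$. Its two outcomes agree outside $F_\lambda$. Assign their common histories to the remaining links of copy $s$. In every copy, give state 1 to both $v_1$ and $v_\lambda$, and state 0 to all other nodes.

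In copy $s$, node $v_1$ has exactly its data from $\omega_{\lambda+1}$, and every other node has exactly its data from $\omega_\lambda$. So all data are feasible. By Step 1, the outputs settle at $1/n$ with positive probability, although the average is $2h/(nh)=2/n$.

It remains to check that the new digraph is strongly connected. It is weakly connected, because removing $F_\lambda$ leaves each copy weakly connected and consecutive copies are joined. Every link of $\mathcal G_d$ starts a closed directed walk. Following that walk in the new digraph shifts the copy index by a fixed amount, so repeating it $h$ times closes it. Thus every link of the new digraph lies on a closed directed walk, which gives strong connectivity. This contradicts exactness. ∎

## Appendix D: Proof of Proposition 4

Let $h=n-\Delta$, and take nodes $c_1,\dots,c_h$ and $b_0,\dots,b_{\Delta-1}$. The link of order $a$ of $c_i$ leads to $b_a$, except that for $i<h$ one order $a_i$ leads to $c_{i+1}$ instead. Each $b_a$ has a single link, to $c_1$. The digraph is strongly connected for all choices of the $a_i$.

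All states are zero except that of $c_1$, which lies in $\{0,\dots,Y\}$. There are finitely many such instances. We can therefore fix the random bits so that the time bound holds on all of them.

Put $t_i=(i-1)(\Delta-1)$. We choose $a_1,a_2,\dots$ in turn so that the transmissions of $c_i$ up to step $t_i$ depend neither on the state of $c_1$ nor on $a_i,\dots,a_{h-1}$. This is vacuous for $i=1$.

Given the property for $i$, let $a_i$ be the order that comes last in the cycle of $c_i$ after step $t_i$. That link is silent for the next $\Delta-1$ steps. It is the only link into $c_{i+1}$. So everything $c_{i+1}$ receives up to step $t_{i+1}$ is fixed, which gives the property for $i+1$.

The output of $c_h$ at step $t_h$ is thus the same whether $c_1$ has state 0 or 1. Hence $T>t_h=(n-\Delta-1)(\Delta-1)$.

In $T$ steps, the only link into $c_h$ carries at most $r=\lceil T/\Delta\rceil$ messages. With one-bit messages, its number of possible histories is at most
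$$2^r\sum_{i\le r}\binom Ti\le(2eT/r)^r\le(6\Delta)^r.$$
The $Y+1$ possible states of $c_1$ require different outputs at $c_h$. Therefore $(6\Delta)^r\ge Y+1$. ∎
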